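# Sharp horizon estimates for solutions of variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous variational problems in $\mathbb R^n$ with integrands in Zaslavski's class $\mathscr M$ of coercive $C^1$ functions whose Hessian in the velocity is positive definite. No turnpike property is assumed. For initial states in a bounded set, the marginal cost of the horizon $T$ differs from the minimal long-run average cost by $O(T^{-1})$ if $n\le 2$ and by $O(T^{-1/2})$ if $n\ge3$. These estimates bound the disagreement between planners with different horizons, and the average loss caused by replanning with a fixed horizon. For the marginal cost and the replanning loss the exponents are optimal in every dimension, even when the turnpike is a single point. The examples are $C^\infty$ for $n\le2$ and for $n\ge26$.

**Mathematics Subject Classification.** 49J99, 49L25, 37J51, 93B45.

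**Keywords.** Agreeable function, energy of a minimizer, infinite horizon problem, rolling plan, turnpike property.

## 1. Introduction

This paper concerns the way in which solutions of the problem

$$I^f(0,T,v)=\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=x\in\mathbb R^n,$$

depend on a large horizon $T$. Hammond and Mirrlees [10] called a plan *agreeable* if every planner with a sufficiently long horizon loses little by adopting its beginning. Zaslavski [16] characterized agreeable functions for nonconvex integrands with the asymptotic turnpike property: they are the bounded functions which minimize on every interval.

That theorem is qualitative, and it needs a turnpike. We ask the corresponding quantitative questions without assuming one. How different may two horizons be before the planners disagree? How much is lost by a planner who always looks $T$ units of time ahead and keeps revising the plan? The sharp rate for the second question turns out to change between dimensions two and three.

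As in [16], let $\mathscr M$ consist of the functions $f=f(x,y)\in C^1(\mathbb R^{2n})$ such that $f_y\in C^1$, the matrix $f_{yy}$ is everywhere positive definite, and

$$f\ge\max\{\psi(|x|),\psi(|y|)|y|\}-a,\qquad f\ge\phi_0(c_0|y|)-\phi_1(|x|),$$

$$|f_x|,\ |f_y|\le\phi_2(|x|)(1+\phi_0(|y|)).$$

Here $a>0$, $c_0>1$, and $\psi,\phi_i$ are nonnegative increasing functions with $\psi(t)\to\infty$ and $\phi_0(t)/t\to\infty$. We allow all these data to depend on $f$.

All curves are absolutely continuous. Let $U(T,x,y)$ be the infimum of $I^f(0,T,v)$ over curves from $x$ to $y$, and put

$$\sigma(T,x)=\inf_yU(T,x,y),\qquad \mu=\inf_v\liminf_{T\to\infty}T^{-1}I^f(0,T,v).$$

A curve attaining $U$ is a *minimizer*, and a curve attaining $\sigma(T,x)$ is *$T$-optimal*. A curve on $[0,\infty)$ is *good* if $I^f(0,T,v)-\mu T$ is bounded. The *asymptotic turnpike property* (ATP) means that all good curves have the same set of limit points at infinity. The normalized energy

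$$e(x,y)=\langle f_y(x,y),y\rangle-f(x,y)+\mu$$

has a constant value $e(v)$ along each minimizer $v$.

A curve $v:[0,\infty)\to\mathbb R^n$ is *$(T,\tau)$-rolling* if, for every integer $k\ge0$, the curve $v(k\tau+\cdot)$ coincides on $[0,\tau]$ with some $T$-optimal curve. This is continual planning revision [8], known in control theory as receding horizon control without terminal conditions.

Set

$$\gamma_n=1\quad(n\le2),\qquad \gamma_n=\tfrac12\quad(n\ge3).$$

**Theorem 1.1.** *Let $f\in\mathscr M$ and $M>0$. There are $C,T_*>0$ such that the following assertions hold for $|x|,|y|\le M$.*

1. *If $T\ge1$ and $v:[0,T]\to\mathbb R^n$ is a minimizer from $x$ to $y$, then $|e(v)|\le CT^{-\gamma_n}$.*
2. *If $1\le T\le T'$, then*
$$|\sigma(T',x)-\sigma(T,x)-\mu(T'-T)|\le C(T'-T)T^{-\gamma_n}.$$
*The same holds for $U(\cdot,x,y)$.*
3. *If $T\ge T_*$ and $0<\tau\le T/2$, then every $(T,\tau)$-rolling curve $v$ starting at $x$ is bounded and satisfies*
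$$I^f(0,t,v)\le(\mu+CT^{-\gamma_n})\,t+C\qquad(t>0).$$

**Corollary 1.2.** *Let $f\in\mathscr M$ and $M>0$. There is $C>0$ with the following property. Let $T_1=\min\{T,T'\}\ge2$, and let $v$ be $T$-optimal with $|v(0)|\le M$. Then some curve $w$ coincides with $v$ on $[0,T_1/2]$ and satisfies*

$$I^f(0,T',w)\le\sigma(T',v(0))+C|T'-T|\,T_1^{-\gamma_n}.$$

Thus two planners asymptotically agree if $T'-T=o(\sqrt T)$. In the plane it suffices that $T'/T\to1$.

**Theorem 1.3.** *For every $n\ge1$ there is an integrand $f(x,y)=|y|^2+\langle A(x),y\rangle+B(x)$ in $\mathscr M$ with the following properties.*

1. *We have $\mu=0$, and every good curve converges to $0$. In particular $f$ has ATP.*
2. *For every sufficiently large $T$ there is a ball $D_T\subset\{|x|<1\}$ such that every $(T,\tau)$-rolling curve with $0<\tau\le1$ and $v(0)\in D_T$ satisfies*
$$\liminf_{t\to\infty}t^{-1}I^f(0,t,v)\ \ge\ T^{-\gamma_n}e^{-2(\log\log T)^2}.$$

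*If $n\le2$ or $n\ge26$, then $f$ can be taken of class $C^\infty$.*

Our proofs of the implications $1\Rightarrow2\Rightarrow3$ in Theorem 1.1 work for any positive exponent. Hence none of these three assertions holds with an exponent larger than $\gamma_n$, even under ATP. We do not determine the best exponent for $C^\infty$ integrands when $3\le n\le25$, or for analytic integrands.

Fathi [7] proved, for Tonelli Lagrangians on closed manifolds, that the energy of long minimizers and the normalized value functions converge. His argument gives no rate. Under hyperbolicity assumptions on the Aubry set, the value functions converge exponentially in the case of fixed points [11], and at the optimal rate $1/T$ in the case of periodic orbits [4].

We claim little novelty for the upper bound with exponent $1/2$. It follows from a change of time of the kind used in [6], and related power bounds for viscous approximations appear in the nonlinear adjoint method [3], [13]. The main contributions here are the planar estimate and Theorem 1.3.

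Near optimality of rolling plans was obtained under turnpike hypotheses in [9]. In discrete time it can fail for arbitrarily long horizons, because a necessary move may be postponed forever [14]. Our examples also exploit postponement. They combine it with a clock whose period is about $\sqrt T$ and whose phase is expensive to alter. In $\mathbb R^3$ the clock is built on a snowflake curve, in the spirit of the examples of Whitney [15] and Mather [12]. The smooth clock is a digital counter, run by the two-register device of Branicky [2].

Section 2 collects auxiliary results, Section 3 treats the plane, and Section 4 proves Theorem 1.1 and its corollary. Sections 5–8 contain the constructions from which Theorem 1.3 is deduced in Section 9.

## 2. Auxiliary results

In Sections 2–4 we fix $f\in\mathscr M$ and $M>0$, and write $\bar f=f-\mu$. The positive constants $c,C$ depend only on $f$ and $M$.

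**Proposition 2.1** ([16], Section 2 and Propositions 1.3, 3.1, 3.3–3.5).

(a) *The infima $U$ and $\sigma$ are attained, and $U$ is continuous. Good curves exist and are bounded.*

(b) *There is $R(M)\ge M$ such that $|v|\le R(M)$ whenever $T\ge1$ and $v$ is either a minimizer with $|v(0)|,|v(T)|\le M$ or a $T$-optimal curve with $|v(0)|\le M$.*

(c) *There is a continuous function $\pi$ such that every curve $w:[t_1,t_2]\to\mathbb R^n$ satisfies*

$$\Gamma(w):=I^{\bar f}(t_1,t_2,w)-\pi(w(t_1))+\pi(w(t_2))\ge0.$$

We call $\Gamma$ the *excess*. It is additive under concatenation.

Joining given endpoints to a good curve by segments of duration $1/2$, and using (c) for the lower bound, we obtain

$$|U(T,x,y)-\mu T|\le C\qquad(T\ge1,\ |x|,|y|\le R(M)+1).\tag{2.1}$$

A segment of length $\delta$ in this ball, run at unit speed, has excess at most $C\delta$. Indeed, its excess and that of its reverse are nonnegative and have sum $O(\delta)$.

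Until the end of Section 3, $v:[0,T]\to\mathbb R^n$ is a minimizer with $T\ge1$ and $|v(0)|,|v(T)|\le M$. By (2.1), $\Gamma(v)\le C$.

**Lemma 2.2.** *The curve $v$ is $C^1$, its energy $e=e(v)$ is constant, and $|e|,|v'|\le C$.*

*Proof.* Minimizers of an autonomous, locally Lipschitz integrand which is convex and superlinear in the velocity are Lipschitz [5]. Hence the integrated Euler–Lagrange equation and the Du Bois-Reymond equation hold. Since $f_{yy}>0$, they give the first two claims.

We have $I^f(0,1,v)\le C$, so $|v'(t)|\le C$ at some time $t$. Therefore $|e|\le C$. By convexity,

$$e(x,y)\ge|f_y(x,y)|-\max_{|z|\le1}\bar f(x,z),\qquad |f_y(x,y)||y|\ge f(x,y)-f(x,0).$$

Thus $e(x,y)\to\infty$ as $|y|\to\infty$, uniformly for bounded $x$. This bounds $v'$. ∎

For a curve $w$ and a measurable set $J$ of times, put $K_w(J)=\int_J|w'|^2dt$. To *stretch $J$ by $1+s$*, where $|s|\le1/2$, means to parametrize $w$ by the new time $\int_0^t(1+s\mathbf 1_J)$. This changes the duration by $s|J|$.

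The function $s\mapsto(1+s)\bar f(x,y/(1+s))$ has derivative $-e(x,y)$ at $0$. Its second derivative is $O(|y|^2)$ on bounded sets. Consequently, if $|w|,|w'|\le C$, stretching increases the integral of $\bar f$ by at most

$$-s\int_Je(w,w')\,dt+Cs^2K_w(J).\tag{2.2}$$

**Lemma 2.3.** *Every measurable set $J\subset[0,T]$ satisfies $|e|\,|J|\le C\big(1+\sqrt{K_v(J)}\big)$.*

*Proof.* We may assume $|J|\ge4$. Choose $t_0$ with $|J\cap[0,t_0]|=|J|/2$, and stretch $J\cap[0,t_0]$ by $1+s$. The new curve reaches $v(t_0)$ at least $|J|/4\ge1$ units of time before $T$. Complete it by a minimizer which arrives at $v(T)$ at time $T$.

Comparison with $v$, using (2.1) and (2.2), gives

$$se|J|\le C+Cs^2K_v(J).$$

Take $s$ with the sign of $e$ and with $|s|=\frac12(1+\sqrt{K_v(J)})^{-1}$. ∎

With $J=[0,T]$ we obtain, in every dimension,

$$|e|\le CT^{-1/2}.\tag{2.3}$$

## 3. Minimizers in the plane

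**Proposition 3.1.** *If $n\le2$, then $|e|\le C/T$.*

*Proof.* We may assume that $T$ is large. The vector field $\eta(x)=f_y(x,0)$ is $C^1$, and on bounded sets

$$c|y|^2\le\langle f_y(x,y)-\eta(x),y\rangle=\bar f(x,y)+e(x,y)-\langle\eta(x),y\rangle.\tag{3.1}$$

If $n=1$, then $\int\eta(v)v'\,dt$ is bounded, so $K_v([0,T])\le C(1+|e|T)$. Lemma 2.3 then gives $|e|T\le C$. From now on $n=2$.

*Step 1. A polygon.* Interpolate $v$ on a fine mesh, and move the vertices slightly so that no three are collinear. This gives a piecewise affine curve $w$, arbitrarily close to $v$ in $W^{1,\infty}$. We arrange that

$$|e(w,w')-e|\le T^{-1}\ \text{ a.e.},\qquad I^f(0,T,w)\le U(T,w(0),w(T))+T^{-1},\tag{3.2}$$

and that $\int_0^T|w'-v'|^2\le1$. Then $\Gamma(w)\le C$, and Lemma 2.3 holds with $K=K_w$ in place of $K_v$.

After subdivision at its self-intersections, $w$ is a walk in a finite plane directed graph which uses each edge once. We identify a set $Z$ of edges with the corresponding set of times. Further subdivision of edges is allowed.

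*Step 2. Elementary sets.* Call $Z$ *elementary* if it is either

- a simple directed cycle, or
- a simple directed path which coincides with its chord or meets it only at the endpoints.

By Green's formula, the integral of $\eta$ over any Jordan polygon in a fixed disc is bounded by a constant. Hence $|\int_Z\langle\eta(w),w'\rangle dt|\le C$ for elementary $Z$. Also $\int_Z\bar f\,dt\le\Gamma(w)+C\le C$.

Now (3.1) gives $K(Z)\le C(1+|e||Z|)$. Combining this with Lemma 2.3 and the bound on $w'$, we get

$$|e||Z|\le C,\qquad K(Z)\le \frac{C|Z|}{\max\{1,|Z|\}}.\tag{3.3}$$

If some elementary set has $|Z|\ge T/1000$, the proof is complete. Assume that none does.

*Step 3. Decomposition.* Choose a simple directed cycle $Z_*$ which minimizes $\Gamma(Z)/|Z|$, and denote the minimum by $\nu$. Split $w$ at a visit to $Z_*$, and erase loops chronologically in each of the two parts.

We obtain two simple paths $\alpha_1,\alpha_2$, joined at a point of $Z_*$. The erased simple cycles have some total duration $L$ and total excess at least $\nu L$. If the graph has no cycle, put $\alpha_1=w$ and $L=0$, and let $\alpha_2$ be a point.

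*Step 4. The case $L\ge T/4$.* Here $0\le\nu\le C/T$. Put $p=|Z_*|$ and $\hat p=\max\{1,p\}$. There is an integer $j$ such that $h=L-jp$ has either prescribed sign and $\hat p\le|h|\le2\hat p$. Note that $jp\ge T/5$.

Follow $\alpha_1$, then make $j$ turns around $Z_*$ stretched by $1+h/(jp)$, and then follow $\alpha_2$. This curve has duration $T$ and the same endpoints as $w$. By (2.2), (3.2) and (3.3),

$$-\frac1T\le\nu jp-\nu L-eh+\frac{|h|}T+C\frac{h^2}{jp}\,\frac{K(Z_*)}p\le-eh+\frac{C|h|}T.$$

Since $|h|\ge1$ and both signs are available, $|e|\le C/T$.

*Step 5. The case $L<T/4$.* Let $\alpha$ be a nonconstant one of $\alpha_1,\alpha_2$, and let $\beta$ be its chord. Subdivide so that $\alpha\cup\beta$ is a finite graph. Let $b_0$ be the initial point. Given $b_k$, let $b_{k+1}$ be the first vertex after $b_k$ on $\beta$ which lies after $b_k$ on $\alpha$.

This process ends at the terminal point. It cuts $\alpha$ into elementary paths whose chords partition $\beta$.

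Let $Z_k$ be the pieces obtained from both paths, and let $\delta_k$ be the lengths of their chords. Let $W_k$ be the part of $w$ from the first edge of $Z_k$ to its last edge, including the erased edges between them. Loop erasure preserves order, so the $W_k$ do not overlap. Thus, with a constant $C_1$,

$$\sum|Z_k|>\tfrac34T,\qquad\sum(|W_k|-|Z_k|)<\tfrac14T,\qquad\sum(\delta_k+\Gamma(W_k))\le C_1.$$

Retain only the pieces for which

$$|W_k|\le2|Z_k|,\qquad\delta_k+\Gamma(W_k)\le4C_1|Z_k|/T.\tag{3.4}$$

Each condition discards pieces of total duration at most $T/4$. The retained pieces therefore have total duration at least $T/4$.

Choose a median $p$ of their durations, so that those with $|Z_k|\le p$ and those with $|Z_k|\ge p$ each have total duration at least $T/8$. Put $\hat p=\max\{1,p\}\le T/1000$. From the first group choose a family $\mathcal F$ of total duration between $\hat p$ and $2\hat p$. Let $J$ be the union of the pieces of the second group which are not in $\mathcal F$. By (3.3),

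$$|J|\ge T/10,\qquad K(J)\le C|J|/\hat p.$$

We modify $w$ in one of two ways, always running chords at unit speed.

- For every piece in $\mathcal F$, replace $W_k$ by its chord.
- For every piece in $\mathcal F$, follow $W_k$, return along the chord, and follow $W_k$ again.

Write the change of duration as $-h$. By (3.4), $\hat p/2\le|h|\le5\hat p$, and the two modifications give opposite signs. In both cases the excess increases by at most $C\hat p/T$.

Restore the duration by stretching $J$ by $1+h/|J|$. Then (2.2) and (3.2) give

$$eh\le\frac{C\hat p}T+\frac{Ch^2K(J)}{|J|^2}\le\frac{C\hat p}T.$$

Again $|e|\le C/T$. ∎

## 4. Proof of Theorem 1.1

Write $\gamma=\gamma_n$ and $F(T,x)=\sigma(T,x)-\mu T$. Assertion 1 follows from (2.3) and Proposition 3.1.

Let $t\ge1$. A $t$-optimal curve starting at $x$ is a minimizer with endpoints bounded by $R(M)$. Stretching the whole curve gives

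$$F(t+h,x)\le F(t,x)+C|h|t^{-\gamma}+Ch^2/t\qquad(|h|\le t/2).$$

Apply this in both directions along a partition of $[T,T']$, and let the mesh tend to zero. This proves assertion 2 for $\sigma$. The proof for $U$ is identical.

Now let $v$ be $(T,\tau)$-rolling, and put $x_k=v(k\tau)$. Tails of optimal curves are optimal, so

$$I^{\bar f}(k\tau,(k+1)\tau,v)=F(T,x_k)-F(T-\tau,x_{k+1}).$$

Summing, we obtain

$$I^{\bar f}(j\tau,k\tau,v)=F(T,x_j)-F(T,x_k)+\sum_{i=j+1}^k\big[F(T,x_i)-F(T-\tau,x_i)\big].\tag{4.1}$$

We first bound the points $x_k$. Choose $M_0\ge M$ such that $\bar f(x,y)\ge1+|y|$ for $|x|\ge M_0$. Applying Proposition 2.1(c) between the first and last visits of a curve to $\{|x|\le M_0\}$, we find $C_0$ with $F\ge-C_0$ everywhere. Enlarge $C_0$ so that $F(T,x)\le C_0$ for $T\ge1$ and $|x|\le R(M_0)$.

Put $M_1=R(M_0)+2C_0$. By assertion 2 there is $T_*\ge2$ such that

$$|F(T,x)-F(T-\tau,x)|\le\tau\qquad(T\ge T_*,\ \tau\le T/2,\ |x|\le R(M_1)).$$

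Suppose that $|x_i|\le M_1$ for $i<k$. Then $|x_k|\le R(M_1)$. Let $j\le k$ be the largest index such that $v$ visits $\{|x|\le M_0\}$ during $[(j-1)\tau,j\tau]$. Applying Proposition 2.1(b) to a tail, we get $|x_j|\le R(M_0)$. By (4.1),

$$(k-j)\tau+|x_k-x_j|\le2C_0+(k-j)\tau.$$

Hence $|x_k|\le M_1$. By induction, $|v|\le R(M_1)$ at all times.

Now (4.1) and assertion 2 give $I^{\bar f}(0,k\tau,v)\le C+Ck\tau T^{-\gamma}$. An incomplete last step contributes at most $C$, because its excess is bounded. Theorem 1.1 is proved. ∎

*Proof of Corollary 1.2.* Put $t_0=T_1/2$. Follow $v$ until $t_0$, and continue optimally for the horizon $T'$. The cost of this curve exceeds $\sigma(T',v(0))$ by

$$\big[F(T'-t_0,v(t_0))-F(T-t_0,v(t_0))\big]-\big[F(T',v(0))-F(T,v(0))\big].$$

Assertion 2 bounds both brackets. ∎

## 5. Traps

From now on $\ell$ is a large integer, and constants are independent of $\ell$. We write $B_r$ for the open ball of radius $r$ about $0$, and $\|s\|$ for the distance from $s$ to $\mathbb Z$.

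A *triple* $(X,V,\omega)$ consists of a vector field $X$ and functions $V\ge0$ and $0\le\omega\le1$, all smooth and compactly supported in $\mathbb R^n$. We associate with it

$$g(x,y)=|y-X(x)|^2+V(x),\qquad\mathcal J(v)=I^g(0,T,v)+1-\omega(v(T)).$$

Let $k\in\{1,\infty\}$. A sequence of triples indexed by $\ell$ is *$C^k$-tame* if the supports lie in $B_{\ell^C}$ and, for every finite $i\le k$,

$$\|X\|_{C^i}+\|V\|_{C^i}+\|\omega\|_{C^{i+1}}\le\ell^{C_i}.$$

A triple is a *trap of rate $E>0$* for a set of horizons $\mathcal T\subset[2,\infty)$ if there are $\lambda\ne0$, $0<r<\varrho$ and $0<b<1/2$ with the following properties.

**(T0)** On $B_\varrho$ we have $X(x)=\lambda x$ and $V=E$. Moreover $r+\varrho\le2r\cosh\lambda$.

**(T1)** If $T\in\mathcal T$ and $|x|\le r$, some curve on $[0,T]$ starting at $x$ has $\mathcal J\le b$.

**(T2)** For such $T$ and $x$, every curve starting at $x$ with $\mathcal J\le2b$ stays in $B_\varrho$ during $[0,2]$.

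**Proposition 5.1.** *Let $\gamma\in\{1/2,1\}$, and let $H_\ell>0$ be numbers such that $H_{\ell+1}/H_\ell$ has a limit in $(1,\infty)$. Suppose that for each large $\ell$ there are two traps of rate at least $\ell^{-C}H_\ell^{-\gamma}$ whose sets of horizons together cover $[H_\ell/\ell,H_\ell]$. Suppose also that both sequences of traps are $C^k$-tame.*

*Then there is $f\in\mathscr M\cap C^k$ of the form stated in Theorem 1.3 which has properties 1 and 2 of that theorem, with exponent $\gamma$.*

*Proof.* Choose $R=\ell^C$ so that $B_R$ contains the supports. Add to each $V$ a smooth function $V_1\ge0$, with derivatives bounded uniformly in $\ell$, such that

- $V_1=b/H_\ell$ on $\overline B_R$, and $V_1>0$ on $\overline B_{R+2}$;
- $V_1=1$ on the shell $R+1\le|x|\le R+2$;
- $V_1=0$ outside $B_{R+3}$.

Put $s=\ell^{-3}/(R+3)$ and $w=w_\ell=e^{-(\log\ell)^2}$. Number all the traps by $j$, and assign the centres $x_j=(\pm1/\ell,0,\dots,0)$ to the two traps of level $\ell$. The balls $x_j+sB_{R+3}$ are disjoint for large $\ell$. Let $D^j=x_j+s\overline B_{R+2}$.

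Choose a smooth $V_2\ge0$ which equals $|x|^2$ for large $|x|$ and whose zero set is the compact set $\{0\}\cup\bigcup_jD^j$. Evaluating the data of the $j$th trap at $(x-x_j)/s$, define

$$\mathbf X=\sum_jsw\,X,\qquad\mathbf V=V_2+\sum_js^2w^2(V+V_1),\qquad\Omega=\sum_js^2w\,\omega,$$

$$f(x,y)=|y-\mathbf X(x)|^2+\mathbf V(x)-\langle\nabla\Omega(x),y\rangle.$$

The numbers $w_\ell$ decay faster than every power of $\ell$. Hence $\mathbf X,\mathbf V,\nabla\Omega\in C^k$. The growth conditions hold with $\psi(t)=t/2$, $\phi_0(t)=t^2/8$ and $c_0=2$, so $f\in\mathscr M$.

We have $f(0,0)=0$, and the last term of $f$ has a bounded integral along every curve. Thus $\mu=0$. If $v$ is good, then $v'-\mathbf X(v)\in L^2$ and $\mathbf V(v)\in L^1$. So $v$ is bounded and uniformly continuous. Since $\mathbf V>0$ away from $0$, it follows that $v(t)\to0$. This is property 1.

Given a large $T$, take the least level $\ell$ with $w_\ell T\le H_\ell$. Minimality gives $w_\ell T\ge cH_\ell\ge H_\ell/\ell$. In particular $\ell\le C\log T$. Choose a trap $j$ of this level whose set of horizons contains $wT$, and put $D_T=x_j+s\overline B_r$.

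Let $v$ be $T$-optimal with $v(0)\in D_T$. It minimizes

$$\Phi(v)=\int_0^T\big(|v'-\mathbf X(v)|^2+\mathbf V(v)\big)\,dt-\Omega(v(T)).$$

Write $v(t)=x_j+s\tilde v(wt)$. For curves contained in $D^j$,

$$\Phi(v)=s^2w\Big(\mathcal J(\tilde v)-1+\int_0^{wT}V_1(\tilde v)\,dt\Big).$$

Projection onto $\overline B_R$ does not increase $\mathcal J$. Therefore (T1) gives $\min\Phi\le s^2w(2b-1)<0$.

A curve which leaves $D^j$ has $\Phi\ge0$. Indeed, if it ends at a point where $\Omega>0$, it has crossed the shell of the trap containing that point. Since $|y|^2+1\ge2|y|$, this crossing costs at least twice the maximum of $\Omega$ on that trap.

So $v$ stays in $D^j$, and $\mathcal J(\tilde v)\le2b$. By (T2), $\tilde v$ stays in $B_\varrho$ during $[0,2]$. There the Euler–Lagrange equation is $\tilde v''=\lambda^2\tilde v$, whence

$$|\tilde v(t)|\le\frac{r\sinh\lambda(2-t)+\varrho\sinh\lambda t}{\sinh2\lambda}\qquad(0\le t\le2).$$

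The right-hand side is convex. It equals $r$ at $t=0$, and by (T0) it is at most $r$ at $t=1$. Since $w\le1$, we conclude that $v(t)\in D_T$ for $0\le t\le1$.

Consequently a rolling curve with $\tau\le1$ which starts in $D_T$ never leaves $D_T$. Its lower average cost is at least

$$s^2w^2E\ge\ell^{-C}w^{2-\gamma}T^{-\gamma}\ge T^{-\gamma}e^{-2(\log\log T)^2}$$

for large $T$. ∎

## 6. Clocks

Put $\varepsilon=\ell^{-4}$. A *$C^k$ clock* consists of periods $P=P_\ell$ with $P_{\ell+1}/P_\ell\to16$ and, for each $\varphi\in\{0,1/2\}$, a $C^k$-tame sequence of triples $(X_0,V_0,\omega)$ with base points $p\in B_{\ell^C}$. Write $g_0=|y-X_0|^2+V_0$. We require $|X_0|,V_0\le C$ and the following properties.

**(C1)** If $P\le T\le P^2$, $|v(0)-p|\le\varepsilon$, $I^{g_0}(0,T,v)\le\varepsilon$ and $\omega(v(T))>0$, then $\|T/P-\varphi\|\le1/5$.

**(C2)** There is a curve $u:[0,P^2]\to\mathbb R^n$ with $u(0)=p$ and $I^{g_0}(0,P^2,u)\le1/P$, such that $\omega(u(t))=1$ whenever $t/P-\varphi\in\mathbb Z$. It lies in a closed half-space whose boundary contains $p$.

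Thus the terminal reward $\omega$ can be collected cheaply, but only for suitable durations. We now add a place where a planner can wait for the right moment to start.

**Proposition 6.1.** *A $C^k$ clock in $\mathbb R^n$ yields traps in $\mathbb R^n$ which satisfy the hypotheses of Proposition 5.1 with $H_\ell=P^2$ and $\gamma=1/2$.*

*Proof.* Put

$$\varrho=\varepsilon^4,\qquad r=\varepsilon^5,\qquad\lambda=\varepsilon^{-5},\qquad E=\varrho/P.$$

Move the origin to the point at distance $6\varrho$ from $p$ along the outer normal of the half-space. Then $u$ avoids $B_{5\varrho}$.

Let $\chi_i$ be a cutoff at scale $\varrho$, equal to $1$ on $B_{i\varrho}$ and to $0$ outside $B_{(i+1)\varrho}$. Keep $\omega$, and set

$$X=\chi_3\lambda x+(1-\chi_3)X_0,\qquad V=\chi_1E+(1-\chi_1)(V_0+\chi_4),$$

$$\mathcal T=\{T\in[2P,P^2]:\ \|T/P-\varphi\|\ge1/4\}.$$

The triples are $C^k$-tame and satisfy (T0). The two sets $\mathcal T$ cover $[2P,P^2]$.

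*Verification of (T1).* Start at $x$ with $|x|\le r$, and proceed as follows.

1. Move linearly to $0$ in time $1/\lambda$. This costs at most $4\lambda r^2+E/\lambda\le\varrho$.
2. Rest at $0$ for a time in $[0,P)$. This costs at most $\varrho$.
3. Move along the ray to $p$ with speed $1+\chi_3\lambda|x|$. This takes time at most $6\varrho$, during which $g\le C$.
4. Follow $u$ until time $T$.

Choose the resting time so that the duration of the last part belongs to $(\varphi+\mathbb Z)P$. Then $\mathcal J\le b:=C\varrho$.

*Verification of (T2).* Let $T\in\mathcal T$, $|v(0)|\le r$ and $\mathcal J(v)\le2b$. Suppose that $\rho=|v|$ reaches $\varrho$ at a time $t_1\le2$. In $B_{3\varrho}$,

$$g(v,v')\ge(\rho'-\lambda\rho)^2\ge-4\lambda\rho\rho'.$$

Hence a descent of $\rho$ from $\varrho$ to $\varrho/2$, or from $3\varrho$ to $2\varrho$, costs at least $\lambda\varrho^2=\varrho/\varepsilon>2b$. Neither can occur.

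If $v$ stayed in $B_{3\varrho}$ during $[t_1,t_1+1]$, we would have $2\varrho\ge\lambda\varrho/2-\sqrt{2b}$, which is false. So $\rho(t_2)=3\varrho$ for some $t_2\le3$, and $\rho>2\varrho$ afterwards.

Outside $B_{2\varrho}$ we have $V\ge V_0$ and $|X-X_0|^2\le C\varepsilon^{-2}V$. Thus $g_0\le C\varepsilon^{-2}g$ there, and

$$I^{g_0}(t_2,T,v)\le C\varepsilon^2\le\varepsilon.$$

Also $|v(t_2)-p|\le9\varrho\le\varepsilon$ and $\omega(v(T))\ge1-2b>0$. By (C1), $\|(T-t_2)/P-\varphi\|\le1/5$. This contradicts $T\in\mathcal T$. ∎

## 7. A clock in three dimensions

**Proposition 7.1.** *There is a $C^1$ clock in $\mathbb R^3$.*

*Proof.* We use a closed snowflake curve $\kappa_0:\mathbb R/\mathbb Z\to\mathbb R^2$ with $|\kappa_0|\le1/2$ and

$$c\|s-s'\|^{2/3}\le|\kappa_0(s)-\kappa_0(s')|\le C\|s-s'\|^{2/3}.$$

Such curves are classical; see [1]. One erects von Koch arcs with contraction ratio $4^{-2/3}<1/2$ outwards on the sides of a small square. Each arc lies in an isosceles triangle with base angles less than $\pi/4$. The triangles of its four parts meet only at the common vertices of consecutive parts, where they are separated by a positive angle. The estimate follows by self-similarity.

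*Construction.* Put $P=16^\ell$ and $\delta=P^{-2/3}$. Mollifying $t\mapsto\kappa_0(t/P)$ at a sufficiently small fixed scale gives a $P$-periodic curve $\kappa$ with $|\kappa'|,|\kappa''|\le C\delta$ and

$$|\kappa(t)-\kappa(t')|\ge c\Big\|\frac{t-t'}P\Big\|^{2/3}\quad\text{if }\ \Big\|\frac{t-t'}P\Big\|\ge\frac1{2P}.\tag{7.1}$$

Fix a solid torus in $\mathbb R^3$ with coordinates $(\theta,z)\in\mathbb R/\mathbb Z\times\{|z|\le2\}$. Consider the closed curve $q(t)=(t\bmod1,\kappa(t))$.

The map $q(t)\mapsto\kappa'(t)$ is Lipschitz, uniformly in $\ell$. For parameters within $1/2$ of each other modulo $P$, this follows from the bound on $\kappa''$. For all other pairs it follows from (7.1) and the bound on $\kappa'$. Extend this map to a uniformly Lipschitz map $Y_0(\theta,z)$ with $|Y_0|\le C\delta$. The function

$$d(\theta,z)=\min_{N\in\mathbb Z}|z-\kappa(\theta+N)|$$

is also uniformly Lipschitz.

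Mollify $Y_0$ and $d$ at scale $P^{-4}$, obtaining $Y$ and $\tilde d$. On $\{|z|\le1\}$ put

$$X_0=(1,Y),\qquad V_0=\tilde d+CP^{-4}\ge d,$$

and cut off in $\{1<|z|<2\}$. Let $p=q(t_*)$ maximize the first Cartesian coordinate on $q$. Let $\omega$ be a bump function of $z$, of a small fixed radius $\eta_1$, which equals $1$ at $\kappa(t_*+\varphi P)$.

These triples are $C^1$-tame. Along $u(t)=q(t_*+t)$ we have $g_0\le CP^{-4}$, so (C2) holds.

*Verification of (C1).* Write $v=(\theta,z)$, with $\theta$ lifted so that $\theta(0)=t_*+O(\varepsilon)$. Until $|z|$ first reaches $1$,

$$\int\big(|\theta'-1|^2+|z'-Y|^2+d\big)\,dt\le C\varepsilon.\tag{7.2}$$

Call the moving points $\kappa(\theta(t)+N)$ *beads*, with labels $N\in\mathbb Z/P\mathbb Z$. By (7.1) they are at least $4c_1\delta$ apart, for some $c_1>0$.

We define times $t_k$, starting with $t_0=0$. Let $N_k$ be the label of a bead nearest to $z(t_k)$, and let $d_k$ be its distance from $z(t_k)$.

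- If $d_k<c_1\delta$, let $t_{k+1}$ be the next time at which $d=c_1\delta$. The nearest bead does not change during this step.
- Otherwise, let $t_{k+1}$ be the next time at which $|z(t)-z(t_k)|=d_k/4$ or $t=t_k+\eta_2$. Here $\eta_2$ is a small constant.

During a step of the second kind, $|\theta-\theta(t_k)|\le2\eta_2$ by (7.2). If $\eta_2$ is small enough, each bead moves by at most $d_k/8$, and $\int|Y|\,dt\le d_k/8$. So $d_k/2\le d\le2d_k$ throughout the step, and (7.1) gives

$$\|(N_{k+1}-N_k)/P\|\le Cd_k^{3/2}.$$

This estimate also applies to a last, incomplete step.

A completed step of the second kind, of duration $\Delta$, contributes to (7.2) at least $\eta_2d_k/2$ or at least

$$\frac{d_k\Delta}2+\frac{d_k^2}{64\Delta}.$$

In both cases the contribution is at least $cd_k^{3/2}$. Therefore there are finitely many steps, and $\sum d_k^{3/2}\le C\varepsilon$ over the completed steps of the second kind.

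It follows that $d\le C\varepsilon^{2/3}$ at all times, so $|z|$ never reaches $1$. Initially the beads $0$ and $N_0$ are both within $C\varepsilon$ of $z(0)$. Summing the changes of label, we see that the label $N$ of a nearest bead at time $T$ satisfies $\|N/P\|\le C\varepsilon$.

By (7.2) and $T\le P^2$,

$$|\theta(T)-t_*-T|\le C\sqrt\varepsilon\,P.$$

If $\omega(v(T))>0$, then $|\kappa(\theta(T)+N)-\kappa(t_*+\varphi P)|\le2\eta_1$. For small $\eta_1$, (7.1) gives

$$\|(\theta(T)+N-t_*)/P-\varphi\|\le1/10.$$

Hence $\|T/P-\varphi\|\le1/5$ for large $\ell$. ∎

## 8. A smooth clock

The preceding construction has details of size $P^{-2/3}$, so its higher derivatives are large. We avoid such details by reading the digits of a counter one at a time.

**Proposition 8.1.** *There is a $C^\infty$ clock in $\mathbb R^{26}$.*

*Proof.* We use the maximum norm on $\mathbb R^4$ and $\mathbb R^{12}$. Put

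$$m=16^\ell,\qquad S=20\ell,\qquad L=\ell S,\qquad P=mL.$$

*Step 1. A counter.* For $d\in\{0,\dots,15\}$ let $[d]\in\{0,1\}^4$ be its binary expansion. If $N\in\mathbb Z/m\mathbb Z$ has hexadecimal digits $d_1,\dots,d_\ell$, the most significant first, put

$$\kappa(N)=\sum_{i=1}^\ell4^{1-i}[d_i].$$

If $N$ and $N'$ first differ in the $i$th digit, then

$$|\kappa(N)-\kappa(N')|\ge\tfrac23\,4^{1-i},\qquad\|(N-N')/m\|\le16^{1-i}.\tag{8.1}$$

For $z=(\xi,\alpha,\beta)\in(\mathbb R^4)^3$ define

$$Q_d(s)=\{|\xi-[d]|\le\tfrac13+s,\ \ |\alpha|,|\beta|\le2+s\},\qquad Q(s)=\bigcup_dQ_d(s).$$

The boxes $Q_d(1/10)$ are disjoint. For $1\le i\le\ell$ and $z\in Q_d(1/10)$ put

$$\beta^+=\begin{cases}\alpha+4^{1-i}[d+1],&d<15,\\ \beta,&d=15,\end{cases}$$

$$G_i(z)=\big(4(\xi-[d]),\ \alpha+4^{1-i}[d],\ \beta^+\big)\quad(i<\ell),\qquad G_\ell(z)=(\beta^+,0,0).$$

We say that this step *reads* $d$. Extend the $G_i$ to $\mathbb R^{12}$ by fixed cutoffs, and extend the index $\ell$-periodically. Their derivatives of each order are bounded independently of $i$ and $\ell$.

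Suppose that $\alpha=\beta=0$ initially and that the digits $d_1,\dots,d_i$ are read. By induction, $\alpha$ accumulates the code of this word, and $\beta^+$ is the code of its successor modulo $16^i$. In particular, the round $G_\ell\circ\dots\circ G_1$ takes $(\kappa(N),0,0)$ to $(\kappa(N+1),0,0)$, and all intermediate points lie in $Q(0)$.

*Step 2. The flow.* Near the circle of length $L$ in $\mathbb C$ use the coordinates $(\theta,\rho)$ given by $(L/2\pi+\rho)e^{2\pi i\theta/L}$. Add two registers $z,\hat z\in\mathbb R^{12}$, and let

$$\mathcal D=\{|\rho|\le1,\ |z|,|\hat z|\le10\}\subset\mathbb R^{26}.$$

Choose a cutoff $\chi$ with uniformly bounded derivatives, supported in $[3,S/2-3]$ and equal to $1$ on $[4,S/2-4]$. For $\theta=kS+s$ with $0\le s\le S$, define $X_0$ on $\mathcal D$ by

$$\theta'=1,\qquad\rho'=0,\qquad\hat z'=\chi(s)\big(G_{k+1}(z)-\hat z\big),\qquad z'=\chi(s-S/2)(\hat z-z).$$

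Choose $V_0:\mathcal D\to[0,1]$ as follows.

- $V_0=0$ where $\rho=0$, $|z|,|\hat z|\le5$, and either $z\in Q(0)$ or $\operatorname{dist}(\theta,S\mathbb Z)\ge3$.
- $V_0=1$ where $|\rho|\ge1/2$ or $\max\{|z|,|\hat z|\}\ge9$.
- $V_0=1$ where $\operatorname{dist}(\theta,S\mathbb Z)\le2$ and $z\notin Q(1/20)$.

Put $d_*=16\varphi$. Let $\omega=1$ where $\theta=\rho=0$, $z\in Q_{d_*}(0)$ and $|\hat z|\le5$. Let $\omega$ be supported in the part of $\mathcal D$ where $\operatorname{dist}(\theta,L\mathbb Z)<1$ and $z\in Q_{d_*}(1/10)$.

The sets on which different values are prescribed are a fixed distance apart. After cutting off $X_0$ and $V_0$ outside $\mathcal D$, we may therefore assume that derivatives of each order are bounded uniformly in $\ell$. The supports have radius $O(\ell^2)$, so the triples are $C^\infty$-tame. Let $p$ be the point $\theta=\rho=0$, $z=\hat z=0$.

To obtain $u$, follow $X_0$ from $p$. In each half of a step, one register approaches its target to within $Ce^{-S/2}$. Correct this error linearly during the last unit of time of that half. Then $z(kS)$ is the exact orbit of the counter starting at $0$.

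The total cost up to time $P^2$ is at most $CP^2e^{-10\ell}\le1/P$. When $t/P-\varphi\in\mathbb Z$, we have $\theta\in L\mathbb Z$ and $z=(\kappa(\varphi m),0,0)$, so $\omega=1$. The first coordinate of $u$ is largest at $p$. This proves (C2).

*Step 3. Sampling a cheap curve.* Let $v$ be as in (C1). Since $X_0$ is bounded, $g_0\ge c|y|$ wherever $V_0=1$. So, for large $\ell$, the curve cannot reach the centre of a ball of fixed radius on which $V_0=1$. It follows that $v$ stays in $\mathcal D$, and that $z\in Q(1/10)$ whenever $\operatorname{dist}(\theta,S\mathbb Z)\le1$.

Lift $\theta$ so that $\theta(0)=O(\varepsilon)$. The Cauchy–Schwarz inequality gives

$$|\theta(t')-\theta(t)-(t'-t)|\le C\sqrt{\varepsilon(t'-t)}\qquad(t<t').\tag{8.2}$$

Since $\omega(v(T))>0$, there is an integer $J\ge1$ with $|\theta(T)-JL|<1$. Put $t_0=0$ and $t_{J\ell}=T$. For $0<k<J\ell$, let $t_k$ be the first time at which $\theta=kS$. By (8.2), $|t_{k+1}-t_k-S|\le2$, and

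$$\theta(t)=kS+t-t_k+o(1)\qquad(t_k\le t\le t_{k+1}),$$

uniformly as $\ell\to\infty$.

Put $z_k=z(t_k)$. Let $I_j$ be the cost of the $j$th round $[t_{(j-1)\ell},t_{j\ell}]$. On each step of this round,

$$\int|v'-X_0(v)|\,dt\le C\sqrt{\ell I_j}.$$

In the first half of the step, $z$ is constant up to this error, while $\hat z$ relaxes towards $G_{k+1}(z)$ with $\int\chi\,dt\ge S/2-10$. In the second half, $\hat z$ is constant up to this error, while $z$ relaxes towards $\hat z$. Variation of constants gives

$$|z_{k+1}-G_{k+1}(z_k)|\le\delta_j:=C\big(\sqrt{\ell I_j}+e^{-10\ell}\big).\tag{8.3}$$

Set $I_0=\varepsilon$ and $I_{-1}=0$, and define $\delta_0,\delta_{-1}$ by the same formula. Then $|z_0|\le\delta_0$.

*Step 4. The counting error.* Let $N_j$ be the number whose digits are read in round $j$, and put $N_0=-1$. Let $\xi^j$ be the first component of $z_{j\ell}$.

We solve the recursion for $\xi$ backwards from the last digit read. Since $1/3+1/10<1/2$, (8.3) gives

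$$|\xi^{j-1}-\kappa(N_j)|\le\tfrac12\,4^{1-\ell}+\delta_j.\tag{8.4}$$

At the beginning of round $j$ we have $|\alpha|,|\beta|\le\delta_{j-1}$. The larger of the errors in these two components grows by at most $\delta_j$ in each step. Hence

$$|\xi^j-\kappa(N_j+1)|\le\delta_{j-1}+\ell\delta_j.\tag{8.5}$$

This also holds for $j=0$.

Suppose that $N_j$ and $N_{j-1}+1$ first differ in the $i$th digit. By (8.1), (8.4) and (8.5),

$$\tfrac16\,4^{1-i}\le\delta_{j-2}+\ell\delta_{j-1}+\delta_j.$$

The terms of order $\ell e^{-10\ell}$ can be absorbed on the left, because $i\le\ell$. Squaring and using (8.1), we obtain

$$\Big\|\frac{N_j-N_{j-1}-1}m\Big\|\le C\ell^3(I_{j-2}+I_{j-1}+I_j).$$

This is trivially true when $N_j=N_{j-1}+1$. Summation gives

$$\|(N_J+1-J)/m\|\le C\ell^3\varepsilon=C/\ell.\tag{8.6}$$

Finally, $z_{J\ell}\in Q_{d_*}(1/10)$, and the right-hand side of (8.5) is $O(\ell^{-1/2})$. So the leading digit of $N_J+1$ is $d_*$, which means that $\|(N_J+1)/m-\varphi\|\le1/16$. By (8.2) and $T\le P^2$, we have $|T/P-J/m|\le C\sqrt\varepsilon$. Together with (8.6), this gives

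$$\|T/P-\varphi\|\le\tfrac1{16}+o(1),$$

and (C1) follows. ∎

## 9. Proof of Theorem 1.3

Let $n\le2$ and $H_\ell=2^\ell$. On $B_1$ put

$$X=-2x,\qquad V=E=\frac1{4H_\ell},\qquad\omega=1,$$

and extend these data by a fixed cutoff. This is a trap for the horizons $[2,H_\ell]$, with $\lambda=-2$, $r=1/2$, $\varrho=1$ and $b=1/4$. Indeed, (T0) is clear, and following $X$ gives (T1). In $B_1$ we have $g(v,v')\ge8\langle v,v'\rangle$, so leaving $B_1$ from $\overline B_{1/2}$ costs at least $3$. This gives (T2). Proposition 5.1 applies with $k=\infty$ and $\gamma=1$.

For $n=3$, combine Propositions 7.1, 6.1 and 5.1 with $k=1$. For $n=26$, combine Propositions 8.1, 6.1 and 5.1 with $k=\infty$.

For the remaining dimensions, adjoin variables $(\tilde x,\tilde y)$ to one of the last two examples and add $|\tilde y|^2+|\tilde x|^2$ to its integrand. The problem splits into two independent problems. The added cost is nonnegative, and the added component of every good curve tends to $0$. Hence both properties persist, with the same regularity. Theorem 1.3 is proved. ∎
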